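# SAME STATES, NEW PATHS: EXACT RECALIBRATION OF GENERATORS THAT MIX FORECAST TIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trained trajectory generator can be recalibrated by changing the joint law of its per-time noise inputs. When each forecast state reads several inputs, however, this may also change the law of the state. We ask when the one-time laws can be held *exactly* fixed, and how much temporal control then remains. Gaussian couplings are rigid. We characterize the bounded statistics whose mean is the same under all of them, and deduce that a real-analytic state with an invariant law reads at most two inputs. Non-Gaussian couplings are flexible. For analytic generators satisfying a transversality condition, the entries of the order-$p$ temporal variogram can be moved independently while every input law, state law and temporal covariance stays fixed, provided $p$ is not an even integer. For linear generators and $0<p<2$, we determine the worst-case size of this control. With $K$ forecast times, and an increment that retains a fraction $\theta^2$ of its variance given any one state or input, it has order $(\theta/\sqrt K)^{1+p}$ in every dimension. An explicit sampler attains this order for arbitrarily many increments at once, up to a logarithm in $K$.

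## 1 INTRODUCTION

A probabilistic forecast of a chaotic system specifies both which states may occur and how they succeed one another. It is useful to be able to repair the second without disturbing the first. Anonymous (2027) propose to do so after training. They correlate the per-time Gaussian inputs of a frozen generator through an AR(1) coefficient $\rho$, which they choose with a temporal Variogram Score of order $1/2$.

This preserves the law of each input. As those authors point out, it need not preserve the law of each output, since their network shares information between times. Their measurements show a small drift, but leave open whether drift is inherent in the task. The task is heavily constrained: each of $K$ states and $K$ inputs must keep an entire distribution, and all $2K$ distributions are images of one latent law.

We therefore ask: *can a frozen generator that mixes forecast times be recoupled so that its paths change and its one-time laws do not, and if so, by how much?*

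**Contributions.** We give three answers.

- **We characterize invariance under Gaussian recoupling.** The even part of an invariant bounded statistic has no interaction among three or more inputs, and interactions between two do occur (Theorem 2). For the AR(1) family alone, we give a rank obstruction that one Jacobian can certify (Proposition 1).
- **We show that non-Gaussian couplings give exact control of the variogram.** For nonlinear analytic generators, every sufficiently small change of the variogram is attainable under a transversality condition, with states and covariances fixed (Theorem 4).
- **We find the sharp worst-case range of this control.** For linear generators and the order $p=1/2$, it scales as $K^{-3/4}$ and does not deteriorate with dimension (Theorem 5).

**Relation to prior work.** Pillai & Meng (2016) found a function of two independent Gaussian vectors that involves all their coordinates, yet has a law free of their common covariance. Corollary 3 shows that nothing comparable exists for one vector with unknown correlations. Hamedani & Tata (1975) and Manjunath & Parthasarathy (2011) constructed non-Gaussian laws with finitely many prescribed Gaussian projections. We allow nonlinear maps, control specified statistics, and in the linear case give matching dimension-free bounds. Appendix A discusses other work and the origins of our tools.

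## 2 PROBLEM SETUP: STATE-PRESERVING COUPLINGS

Fix the learned weights and all conditioning information, including any sampled endpoint. A generator is then a Borel map

$$
G=(G_1,\dots,G_K):(\mathbb R^d)^K\to(\mathbb R^m)^K,\qquad x_h=G_h(z_1,\dots,z_K).
$$

Write $n=Kd$. A *coupling* is a law $\kappa$ on $\mathbb R^n$ under which every $z_h$ is $\mathcal N(0,I_d)$. The AR(1) coupling $\kappa_\rho$ is the Gaussian coupling with $\operatorname{Cov}(z_i,z_j)=\rho^{|i-j|}I_d$. In particular, $\kappa_0=\mathcal N(0,I_n)$.

**State preservation.** We call the $J=2K$ maps $z\mapsto z_h$ and $z\mapsto G_h(z)$ the *views*, and list them as $A_1,\dots,A_J$. Given a base coupling $\kappa_*$, a law $\kappa$ is *state-preserving* if every view has the same distribution under $\kappa$ as under $\kappa_*$. Such a change leaves every one-time statistic intact, and each sampled path is still an output of $G$.

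**Temporal variogram.** An *increment* is a function $F(z)=G_i(z)(s)-G_j(z)(s)$, for two times $i,j$ and a location $s$. For a list of increments $F_1,\dots,F_N$, put

$$
v_a(\kappa)=\mathbb E_\kappa|F_a|^p,\qquad a=1,\dots,N.
$$

The expected population Variogram Score (Scheuerer & Hamill, 2015) on this list is

$$
\sum_a w_a\big(v_a(\kappa)-v_a^{\rm ref}\big)^2+\text{constant},\qquad w_a>0. \tag{1}
$$

Exact calibration thus depends on which vectors $v(\kappa)$ the state-preserving couplings can reach.

## 3 LIMITS OF GAUSSIAN RECOUPLING

**The AR(1) family.** At $\rho=1$, the whole path is driven by $d$ random numbers. Analyticity in $\rho$ carries this restriction to every interval on which a state law is constant.

**Proposition 1 (Rank obstruction).** *Let $G_h$ be locally Lipschitz. Suppose that it is $C^1$ near some point at which its Jacobian has rank greater than $d$. Then the law of $x_h$ under $\kappa_\rho$ is not constant on any set of values of $\rho$ with an accumulation point in $(-1,1)$.*

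**General Gaussian couplings.** Now allow every $\mathcal N(0,I+C)$, where $C$ is symmetric with zero diagonal $d\times d$ blocks and $I+C\succ0$. Let $E_i$ integrate out $z_i$ against $\mathcal N(0,I_d)$. The interaction of a function $\varphi$ among the inputs in a set $S$ is its Hoeffding component

$$
\varphi_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,\varphi .
$$

Let $\mathcal H_k$ be the span of the Hermite polynomials of degree $k$ on $\mathbb R^d$. Bounded odd functions have mean zero under every Gaussian coupling, so only even functions need to be classified.

**Theorem 2 (Only pairs may interact).** *For a bounded, even, measurable $\varphi$ on $\mathbb R^n$, the following are equivalent.*

1. *The mean of $\varphi$ is constant on a nonempty open set of Gaussian couplings.*
2. *The mean of $\varphi$ is constant on all Gaussian couplings.*
3. *$\varphi_S=0$ almost everywhere whenever $|S|\ge3$, and each $\varphi_{\{i,j\}}$ is orthogonal to $\mathcal H_k\otimes\mathcal H_k$ for all $k\ge1$.*

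Pair interactions do occur. The even function $\mathbf 1\{\|z_1\|>\|z_2\|\}$ is not additive, and its mean is always $1/2$. Indeed, separate orthogonal changes of $z_1$ and $z_2$ diagonalize their cross-covariance and make the pair exchangeable.

Applying the theorem to all bounded functions of a state restricts the network itself.

**Corollary 3 (At most two inputs).** *Suppose that the law of $x_h$ is constant on a nonempty open set of Gaussian couplings. If $G_h$ is smooth near $z$ and near $-z$, then at most two of the $K$ blocks $\partial G_h/\partial z_i$ are nonzero at $z$. If $G_h$ is real-analytic on $\mathbb R^n$, it depends on at most two inputs.*

Networks built from affine layers, GELU, softmax attention and normalization with a positive stabilizer are real-analytic. The first assertion also covers ReLU networks at almost every point.

When $d=1$, the hypothesis concerns exactly the temporal correlation matrices. When $d\ge2$, it cannot be weakened to covariances $R\otimes I_d$. Under all of these, $K^{-1}\sum_h z_{h,1}/z_{h,2}$ is standard Cauchy (Pillai & Meng, 2016, Theorem 1.1). Proofs for this section are in Appendix B.

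## 4 EXACT VARIOGRAM CONTROL FOR NONLINEAR GENERATORS

We next adapt the coupling to the generator. If an increment is a function of one view, state preservation fixes its law. The following condition excludes this obstruction to first order, at a single point where the increment vanishes.

**Hidden zeros.** A point $z^a$ is a *hidden zero* of $F_a$ if:

- $G$ is real-analytic near $z^a$, and each view has constant rank there;
- $F_a(z^a)=0$, while $F_b(z^a)\ne0$ for $b\ne a$;
- for every $j$, the gradient $\nabla F_a(z^a)$ lies outside the row space of $DA_j(z^a)$.

The views are tested one at a time, although together they determine $z$. For a linear generator, hidden zeros exist exactly when no increment is determined by one view and no two increments are proportional. The definition is local, so it also applies to piecewise analytic networks.

**Theorem 4 (Exact local control).** *Let $\kappa_*$ have a positive continuous density, and let $p>0$ not be an even integer. Suppose that each $F_a$ has a hidden zero and that $v_a(\kappa_*)<\infty$. Let $\Phi_1,\dots,\Phi_L$ be $\kappa_*$-integrable functions that are smooth near these zeros. Then there is $\varepsilon>0$ such that, for every $t\in[-\varepsilon,\varepsilon]^N$, some state-preserving coupling $\kappa$ satisfies*

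$$
v(\kappa)=v(\kappa_*)+t,\qquad \mathbb E_\kappa\Phi_l=\mathbb E_{\kappa_*}\Phi_l\quad(l=1,\dots,L).
$$

The proof, in Appendix C, constructs one differential operator that annihilates every smooth function of each view. That operator cannot annihilate the singularity of $|F_a|^p$.

**Consequences for calibration.** Unless the variogram is already correct, the score (1) can be strictly lowered with no drift in the states. For square-integrable paths, we may also take the $\Phi_l$ to be all products of two output coordinates. The score then improves while every temporal covariance, and hence every expected periodogram, stays the same. A better order-$1/2$ Variogram Score therefore need not indicate better temporal correlations, even when the one-time laws are identical.

**No uniform range for nonlinear generators.** Take $K=3$, $d=m=1$, $0<p<2$ and $F=(z_1+z_2)/\sqrt2$, and set

$$
x_1=\tfrac12(z_3-F),\qquad x_2=\tfrac12(z_3+F),\qquad x_3=z_3+\delta\,(b^2+F^2)^{p/2}.
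$$

For $b,\delta>0$, the origin is a hidden zero of $F=x_2-x_1$. Fixing the means of $x_3$ and $z_3$ fixes the mean of $(b^2+F^2)^{p/2}$. This function exceeds $|F|^p$ by between $0$ and $b^p$, so the variogram can move by at most $b^p$, however small $\delta$ is. A quantitative statement needs more structure than analyticity.

## 5 THE RANGE OF EXACT CONTROL

Let $G$ be linear, let $\kappa_*=\kappa_0$, and scale each increment to unit variance. We call $F=(F_1,\dots,F_N)$ *$\theta$-hidden*, for $\theta>0$, if

$$
\operatorname{Cov}_{\kappa_0}(F\mid A_jz)\succeq\theta^2I_N\qquad(j=1,\dots,J). \tag{2}
$$

For one increment, this says that no single state or input explains more than a fraction $1-\theta^2$ of its variance.

The *range* $R_p$ is the supremum of those $r$ for which state-preserving couplings attain every point of $v(\kappa_0)+[-r,r]^N$. Put $c_p=\Gamma(1+p)\sin(\pi p/2)/\pi$.

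**Theorem 5 (Sharp, dimension-free range).** *Let $0<p<2$.*

1. *For every linear generator and every single $\theta$-hidden increment,*
$$
R_p\ge\frac{c_p}{2}\left(1+\frac{\pi\sqrt{2K}}{\theta}\right)^{-1-p}.
$$
2. *For every linear generator and every $\theta$-hidden list, of any length,*
$$
R_p\ge\frac{c_p}{2}\left(1+\frac{2\sqrt{K\log(8K+1)}}{\theta}\right)^{-1-p}.
$$
3. *For $K\ge3$ and $2^{-K}\le\theta\le2^{-1/2}$, there is a linear generator with a $\theta$-hidden increment $F$ such that every state-preserving coupling satisfies*
$$
\big|\mathbb E_\kappa|F|^p-\mathbb E_{\kappa_0}|F|^p\big|\le C_p\big(\theta/\sqrt K\big)^{1+p},
$$
*where $C_p$ depends only on $p$.*

*The couplings used in parts 1 and 2 also preserve all moments of $z$ of degree less than $2K$.*

Parts 1 and 3 match in both $K$ and $\theta$. Neither lower bound involves $d$, $m$ or $N$, and the upper bound allows singular couplings. The proofs of the lower bounds use only the linearity of the views. By whitening, they extend to any nondegenerate Gaussian base coupling.

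**An exact sampler.** Part 2 splits each increment into a Gaussian remainder and $2K$ small shares, arranged so that view $j$ does not depend on share $j$. With probability at least $1/2$, all the shares are drawn from a law that is exactly uniform modulo a short period. We then bias the phase of the increment. Each view misses one uniform share, so its law is unaffected. After the linear algebra has been set up, sampling takes on average two scalar proposals per biased increment. Appendix D gives the details.

## 6 CONCLUSION

For generators that mix forecast times, preserving the inputs and preserving the states are different requirements. An analytic state that reads three inputs cannot keep its law throughout an open set of Gaussian couplings. Under a transversality condition, non-Gaussian couplings keep all state laws and still move the variogram in every direction. For linear generators, the worst-case range of one entry has order $(\theta/\sqrt K)^{1+p}$.

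These results concern exact preservation at fixed conditioning, and are compatible with the small drift measured by Anonymous (2027). We have run no experiments, and the guaranteed range is modest. For $K=15$, $\theta=0.7$ and $p=1/2$, part 1 of Theorem 5 gives about $8\times10^{-4}$ around a base value of $0.82$. We do not know whether the logarithm in part 2 is necessary, or whether an analytic state can attain the bound of two inputs in Corollary 3.

## REFERENCES

T. W. Anderson and H. Rubin. Statistical inference in factor analysis. *Proc. Third Berkeley Symposium*, vol. 5, 1956.

Anonymous. Right states, wrong paths: Controlling temporal dependence in chaotic forecasting. Under review at ICLR, 2027.

J. Choi, J. Jang, S. Lee, and T. Kim. Interweaving marginals into multivariate sample paths. arXiv:2609.25980, 2026.

L. Flatto and L. Shepp. Problem of the Nile. *SIAM Review*, 32, 1990.

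G. G. Hamedani and M. N. Tata. On the determination of the bivariate normal distribution from distributions of linear combinations of the variables. *Amer. Math. Monthly*, 82, 1975.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd edition, 1990.

A. M. Kagan and Y. Malinovsky. On the Nile problem by Sir Ronald Fisher. *Electron. J. Statist.*, 7, 2013.

L. A. Khalfin and L. B. Klebanov. A solution of the computer tomography paradox and estimating the distances between the densities of measures with the same marginals. *Ann. Probab.*, 22, 1994.

B. F. Logan. The uncertainty principle in reconstructing functions from projections. *Duke Math. J.*, 42, 1975.

B. G. Manjunath and K. R. Parthasarathy. A note on Gaussian distributions in $\mathbb R^n$. arXiv:1108.1647, 2011.

J. C. McConnell and J. C. Robson. *Noncommutative Noetherian Rings*. AMS, 2001.

D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 37, 2007.

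N. S. Pillai and X.-L. Meng. An unexpected encounter with Cauchy and Lévy. *Ann. Statist.*, 44, 2016.

R. Schefzik, T. L. Thorarinsdottir, and T. Gneiting. Uncertainty quantification in complex simulation models using ensemble copula coupling. *Statist. Sci.*, 28, 2013.

M. Scheuerer and T. M. Hamill. Variogram-based proper scoring rules for probabilistic forecasts of multivariate quantities. *Monthly Weather Review*, 143, 2015.

A. G. Vitushkin and G. M. Henkin. Linear superpositions of functions. *Russian Math. Surveys*, 22, 1967.

H. Xu, J. Cohen, R. Davis, and G. Samorodnitsky. Cauchy, normal and correlations versus heavy tails. arXiv:2201.02498, 2022.

D. Zeilberger. A holonomic systems approach to special functions identities. *J. Comput. Appl. Math.*, 32, 1990.

## A RELATED WORK

**Dependence with fixed marginals.** Ensemble copula coupling (Schefzik et al., 2013) and recent training-free constructions (Choi et al., 2026) assemble paths from prescribed output marginals. Those paths need not lie in the range of a given generator. We change only the latent law.

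**Correlation-free statistics.** A state with a coupling-independent law is an ancillary statistic. Flatto & Shepp (1990) and Kagan & Malinovsky (2013) discuss ancillarity for the bivariate normal correlation. Xu et al. (2022) show by examples that variants of the Pillai–Meng statistic can depend on the correlations. Theorem 2 gives a general obstruction from three variables onward. Its proof uses the identity that recovers loadings in one-factor analysis (Anderson & Rubin, 1956).

**Finitely many projections.** Logan (1975) and Khalfin & Klebanov (1994) quantify how finitely many planar projections constrain low-frequency content. Our upper bound follows this principle, combined with Esseen-type smoothing. Vitushkin & Henkin (1967) show that sums of functions of fixed smooth planar maps are nowhere dense, which is the dual form of a non-uniqueness statement. Non-uniqueness alone does not say whether a specified statistic can move, and Theorem 4 addresses that question.

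**Borrowed tools.** The ascending-chain argument in Lemma 6 is familiar from the theory of holonomic functions (Zeilberger, 1990). The sampler combines additive secret sharing with the near-uniformity of a Gaussian modulo a fine lattice (Micciancio & Regev, 2007).

## B GAUSSIAN RIGIDITY

Let $\varphi$ be bounded and measurable, with distributional Fourier transform $\hat\varphi$. Then

$$
\mathbb E_{\mathcal N(0,I+C)}\varphi=(2\pi)^{-n}\big\langle\hat\varphi,\ e^{-\xi^\top(I+C)\xi/2}\big\rangle. \tag{3}
$$

On the convex set of complex $C$ with $I+\operatorname{Re}C\succ0$, the test function depends holomorphically on $C$ in Schwartz space. The right side of (3) is therefore holomorphic there.

**Proof of Proposition 1.** Suppose that the law equals $\mu$ on a set with an accumulation point. For bounded continuous $u$, the function $\rho\mapsto\mathbb E_{\kappa_\rho}u(G_h)$ is analytic on $(-1,1)$ by (3), so it is constant. Letting $\rho\to1$ shows that $\mu$ is carried by the $\sigma$-compact set

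$$
S=\{G_h(y,\dots,y):y\in\mathbb R^d\}.
$$

Taking $\rho=0$ then gives $G_h(z)\in S$ for almost every $z$.

By the rank assumption, there is a linear map $\pi:\mathbb R^m\to\mathbb R^{d+1}$ such that $\pi\circ G_h$ is a $C^1$ submersion on some nonempty open set. The set $\pi(S)$ is a locally Lipschitz image of $\mathbb R^d$, so it is Lebesgue-null. Its preimage under the submersion is also null, a contradiction. □

**Proof of Theorem 2.** Holomorphy in (3) shows that conditions 1 and 2 are equivalent. Assume condition 2, and subtract a constant so that the common mean is zero.

*Step 1: imaginary correlations.* Let $q(\xi)$ list the products $\xi_\alpha\xi_\beta$ over unordered pairs of coordinates in different blocks. By holomorphy, the right side of (3) also vanishes for purely imaginary $C$. Thus $\hat\varphi$ annihilates $e^{-|\xi|^2/2}e^{ic\cdot q(\xi)}$ for every real vector $c$. The Schwartz seminorms of this function grow polynomially in $c$, so we may integrate against a Schwartz function of $c$. Fourier inversion gives

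$$
\big\langle\hat\varphi,\ e^{-|\xi|^2/2}\,u(q(\xi))\big\rangle=0\qquad\text{for all }u\in C_c^\infty. \tag{4}
$$

*Step 2: three nonzero blocks determine $\xi$ up to sign.* Fix coordinates $\alpha,\beta,\gamma$ in three different blocks, and put

$$
O=\{y:y_{\alpha\beta}y_{\alpha\gamma}y_{\beta\gamma}>0\},\qquad \Omega=q^{-1}(O)=\{\xi:\xi_\alpha\xi_\beta\xi_\gamma\ne0\}.
$$

Define a smooth map $s:O\to\mathbb R^n$ as follows. Set $s_\alpha=(y_{\alpha\beta}y_{\alpha\gamma}/y_{\beta\gamma})^{1/2}$. For $\delta$ outside the block of $\alpha$, set $s_\delta=y_{\alpha\delta}/s_\alpha$. For the remaining $\delta$, set $s_\delta=y_{\beta\delta}/s_\beta$. Then $s(q(\xi))=\operatorname{sign}(\xi_\alpha)\,\xi$ on $\Omega$.

Given an even $\chi\in C_c^\infty(\Omega)$, choose $\eta\in C_c^\infty(O)$ equal to one on $q(\operatorname{supp}\chi)$, and let

$$
u(y)=\eta(y)\,\chi(s(y))\,e^{|s(y)|^2/2}.
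$$

Then $e^{-|\xi|^2/2}u(q(\xi))=\chi(\xi)$ on all of $\mathbb R^n$, so (4) gives $\langle\hat\varphi,\chi\rangle=0$. Since $\hat\varphi$ is even, it vanishes on $\Omega$.

*Step 3: third differences vanish.* The tempered distribution $\hat\varphi$ has some finite order $k$. A distribution of order $k$ annihilates every test function whose derivatives through order $k$ vanish on its support (Hörmander, 1990, Theorem 2.3.3, after localization). Hence, for all real $a,b,c$,

$$
\big[(e^{ia\xi_\alpha}-1)(e^{ib\xi_\beta}-1)(e^{ic\xi_\gamma}-1)\big]^{k+1}\hat\varphi=0.
$$

In terms of the corresponding difference operators, $\Delta_\alpha^{k+1}\Delta_\beta^{k+1}\Delta_\gamma^{k+1}\varphi=0$ almost everywhere. A bounded polynomial sequence is constant, so $\Delta^{k+1}\psi=0$ implies $\Delta\psi=0$ for bounded $\psi$. Using this three times gives $\Delta_\alpha\Delta_\beta\Delta_\gamma\varphi=0$.

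A difference along any vector within a block is a sum of translated coordinate differences. All mixed differences in three distinct blocks $i,j,l$ therefore vanish almost everywhere. Averaging over independent replacements of these blocks, by Fubini's theorem, gives

$$
(I-E_i)(I-E_j)(I-E_l)\varphi=0.
$$

Thus $\varphi_S=0$ for $|S|\ge3$.

*Step 4: pair terms.* Let a pair of inputs have cross-covariance $D$, with $\|D\|<1$. Its density $\ell_D$ relative to an independent pair is square-integrable. The Hermite coefficients of $\ell_D$ are generated by

$$
\mathbb E\big[e^{s\cdot z_i-|s|^2/2}\,e^{t\cdot z_j-|t|^2/2}\big]=e^{s^\top Dt}.
$$

Hence $\ell_D=\sum_k\ell_{D,k}$, where $\ell_{D,k}\in\mathcal H_k\otimes\mathcal H_k$ corresponds to the form $(s^\top Dt)^k/k!$. Rank-one matrices $D$ give the forms $(s\cdot a)^k(t\cdot b)^k$, which span all forms of bidegree $(k,k)$. Replacing $D$ by $\tau D$ and comparing powers of $\tau$ shows that $\varphi_{\{i,j\}}$ has mean zero for every $D$ exactly when it is orthogonal to every $\mathcal H_k\otimes\mathcal H_k$.

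Under condition 2, correlate only the pair $(i,j)$. The other components keep their means, so this orthogonality follows. Conversely, condition 3 makes the mean of every component constant. □

**Proof of Corollary 3.** Suppose that three blocks are nonzero at $z$. Choose a linear functional $f$ of $G_h$, and coordinates $\alpha,\beta,\gamma$ in those blocks, such that

$$
P=\big(\partial_\alpha f\,\partial_\beta f\,\partial_\gamma f\big)^2(z)>0.
$$

For each real $\tau$, the even function $\varphi(y)=e^{i\tau f(y)}+e^{i\tau f(-y)}$ satisfies condition 1 of Theorem 2. Hence $(\partial_\alpha\partial_\beta\partial_\gamma)^2\varphi(z)=0$. Dividing by $(i\tau)^6e^{i\tau f(z)}$ gives

$$
P+Q\,e^{i\tau(f(-z)-f(z))}=O(1/\tau),
$$

where $Q\ge0$ is the analogous square at $-z$. Let $\tau\to\infty$ through values at which the exponential equals one. Then $P+Q=0$, a contradiction.

If $G_h$ is analytic, each block that is not identically zero is nonzero on a dense open set. At most two blocks can have this property. □

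## C EXACT LOCAL CONTROL

In coordinates $(t,y)\in\mathbb R\times\mathbb R^{n-1}$, let $\mathcal R$ be the ring of differential operators in $y$ alone whose coefficients are real-analytic germs in $(t,y)$ at the origin.

**Lemma 6 (Common annihilator).** *Let $V_j=\partial_t-B_j$, for $j=1,\dots,J$, with $B_j\in\mathcal R$. There are $M\ge1$ and $S_0,\dots,S_{M-1}\in\mathcal R$ such that, on a fixed neighborhood of the origin,*

$$
\mathcal L=\partial_t^M-\sum_{k<M}S_k\,\partial_t^k
$$

*annihilates every smooth $u$ that satisfies $V_ju=0$ for some $j$.*

*Proof.* Filter $\mathcal R$ by order. Its associated graded ring is a polynomial ring over the ring of convergent power series, and is therefore Noetherian. A nonnegatively filtered ring whose graded ring is left Noetherian is itself left Noetherian (McConnell & Robson, 2001, Theorem 1.6.9). Thus $\mathcal R^J$ is a Noetherian left module.

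Define $r_{0,j}=1$ and $r_{k+1,j}=r_{k,j}B_j+r_{k,j}'$, where the prime differentiates coefficients in $t$. If $V_ju=0$, induction gives $\partial_t^ku=r_{k,j}u$. Put $r_k=(r_{k,1},\dots,r_{k,J})$. The submodules generated by $r_0,\dots,r_k$ form an ascending chain, so $r_M=\sum_{k<M}S_kr_k$ for some $M\ge1$. The $j$th component of this identity gives $\mathcal Lu=0$. □

**Proof of Theorem 4.** Choose small disjoint neighborhoods of the hidden zeros. Let $\mathcal Z$ be the space of smooth $\psi$, compactly supported in their union, such that $\psi\,dz$ has zero pushforward under every view. We claim that

$$
\psi\longmapsto\Big(\int|F_a|^p\,\psi\,dz\Big)_{a\le N} \tag{5}
$$

maps $\{\psi\in\mathcal Z:\int\Phi_l\psi=0\text{ for all }l\}$ onto $\mathbb R^N$.

Suppose not. By linear algebra, some function

$$
\Psi=\sum_ab_a|F_a|^p+\sum_lb_l'\Phi_l,\qquad b\ne0,
$$

integrates to zero against all of $\mathcal Z$. Fix $a$ with $b_a\ne0$. Since $\nabla F_a(z^a)\ne0$, there are analytic coordinates $(t,y)$ centered at $z^a$ with $t=F_a$.

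By constant rank, the orthogonal projector $P_j(z)$ onto $\ker DA_j(z)$ is analytic near $z^a$. The hidden-zero condition gives $P_j\nabla F_a\ne0$ there. The analytic vector field

$$
V_j=P_j\nabla F_a/\|P_j\nabla F_a\|^2
$$

satisfies $V_jA_j=0$ and $V_jt=1$. It therefore has the form required by Lemma 6.

Let $\mathcal L$ be the resulting operator and $\mathcal L^*$ its formal adjoint. For every test function $g$ supported near the origin and every smooth $u$,

$$
\int u(A_j)\,\mathcal L^*g\,dt\,dy=\int\mathcal L(u\circ A_j)\,g\,dt\,dy=0.
$$

So the signed measure $\mathcal L^*g\,dt\,dy$, written in the original coordinates, has its density in $\mathcal Z$. It follows that $\mathcal L\Psi=0$ as a distribution near the origin.

There, $\Psi$ equals $b_aw(t)$ plus a smooth function, where $w(t)=|t|^p$. Each $S_k$ acts on a distribution in $t$ alone as multiplication by the function $S_k1$. Integrating $\mathcal L\Psi=0$ against a bump function in $y$ of integral one gives

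$$
w^{(M)}=\sum_{k<M}\beta_k(t)\,w^{(k)}+\beta(t),
$$

with $\beta_k$ and $\beta$ smooth near zero. Every distributional solution of a monic linear ordinary differential equation with smooth coefficients and smooth right side is smooth (Hörmander, 1990, Corollary 3.1.6, followed by differentiation). But $|t|^p$ is not smooth at zero. This proves the claim.

Choose $\psi_1,\dots,\psi_N$ in the stated subspace that (5) sends to the standard basis. They have integral zero and compact support, and the density of $\kappa_*$ is bounded below on their supports. For small $t\in\mathbb R^N$, the measure $\kappa_*+\sum_at_a\psi_a\,dz$ is therefore a probability measure with the required properties. □

## D DERIVATION OF THE RANGE

We use the standard identity

$$
|x|^p=c_p\int_{\mathbb R}(1-\cos ux)\,|u|^{-1-p}\,du,\qquad0<p<2. \tag{6}
$$

**Lemma 7 (Response to an oscillation).** *Let $\mathbb ET^2\le2$. Suppose that the characteristic function $r$ of $T$ is real and nonnegative, and that $r(\lambda)=0$ for some $\lambda>0$. Then*

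$$
\mathbb E\big[|T|^p\cos\lambda T\big]\le-c_p(1+\lambda)^{-1-p}.
$$

*Proof.* We have $\mathbb E[(1-\cos uT)\cos\lambda T]=-\tfrac12\big(r(\lambda-u)+r(\lambda+u)\big)$. By (6) and Fubini's theorem,

$$
\mathbb E\big[|T|^p\cos\lambda T\big]=-c_p\int r(\lambda-u)\,|u|^{-1-p}\,du.
$$

The integrand is nonnegative. Restrict the integral to $|u-\lambda|\le1$, where $|u|\le1+\lambda$. Since $r(s)\ge1-s^2$, we have $\int_{-1}^1r\ge1$. □

**Directions that a view cannot see.** Write $F=Bz$, and let $P_j$ be the orthogonal projector onto $\ker A_j$. Condition (2) reads $BP_jB^\top\succeq\theta^2I$. The matrices $V_j=P_jB^\top(BP_jB^\top)^{-1}$ satisfy

$$
A_jV_j=0,\qquad BV_j=I_N,\qquad V_j^\top V_j\preceq\theta^{-2}I_N. \tag{7}
$$

### D.1 One increment

Here each $V_j$ is a vector. Put

$$
\ell=\frac{\theta}{2\sqrt J},\qquad\lambda=\frac{\pi}{2\ell}=\frac{\pi\sqrt{2K}}{\theta},\qquad D=\ell^2\sum_jV_jV_j^\top,\qquad\Sigma=I-2D.
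$$

By (7), $\operatorname{tr}D\le1/4$. Take $Y\sim\mathcal N(0,\Sigma)$ and independent uniform signs $\epsilon_j$. Let $q$ be the density of $Z'=Y+U$, where $U=\ell\sum_j\epsilon_jV_j$.

**Domination.** Write $g_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. Dropping the nonpositive term $-U^\top\Sigma^{-1}U/2$ and using $\cosh x\le e^{x^2/2}$ gives

$$
q(z)\le g_\Sigma(z)\,\mathbb Ee^{z^\top\Sigma^{-1}U}\le g_\Sigma(z)\exp\big(\tfrac12z^\top\Sigma^{-1}D\Sigma^{-1}z\big).
$$

Each eigenvalue $b$ of $D$ lies in $[0,1/4]$, so $(1-3b)/(1-2b)^2\ge1$. Hence $\Sigma^{-1}-\Sigma^{-1}D\Sigma^{-1}\succeq I$. Also $\det\Sigma\ge1-2\operatorname{tr}D\ge1/2$. Together these give $q\le\sqrt2\,g_I$.

**Preservation.** Flipping $\epsilon_j$ leaves $A_jZ'$ unchanged and shifts $F(Z')$ by $\pm\pi/\lambda$. It therefore reverses the sign of $\cos\lambda F(Z')$. So $q\cos(\lambda F)\,dz$ has zero pushforward under every view, and

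$$
g_I+\frac{t}{\sqrt2}\,q\cos(\lambda F),\qquad|t|\le1,
$$

is a state-preserving probability density. A polynomial in $Z'$ of degree less than $J$ expands into terms that each omit some $\epsilon_j$. The same flip shows that its mean is preserved.

**Response.** The variable $T=F(Z')$ has variance $1-J\ell^2\le1$ and characteristic function

$$
e^{-(1-2J\ell^2)u^2/2}\cos^J(\ell u).
$$

This is nonnegative because $J$ is even, and it vanishes at $\lambda$. The variogram is affine in $t$, and by Lemma 7 its slope has magnitude at least $c_p(1+\lambda)^{-1-p}/\sqrt2$. This proves part 1. □

### D.2 Many increments

Put

$$
\sigma^2=\frac{\theta^2}{J},\qquad\lambda=\frac{\sqrt{2\log(4J+1)}}{\sigma}=\frac{2\sqrt{K\log(8K+1)}}{\theta},\qquad\ell=\frac{2\pi}{\lambda},\qquad\delta=\frac1{2J}.
$$

**A share with uniform phase.** Let $g$ be the density of $\mathcal N(0,\sigma^2)$. Poisson summation gives

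$$
\Theta(w):=\ell\sum_{k\in\mathbb Z}g(w+k\ell)=1+2\sum_{k\ge1}(4J+1)^{-k^2}\cos(k\lambda w)\ge1-\delta.
$$

The even function $\omega=g/\Theta$ satisfies $\sum_k\omega(w+k\ell)=1/\ell$. It is thus a probability density that is exactly uniform modulo $\ell$. Since $(1-\delta)\omega\le g$, we can write $g=(1-\delta)\omega+\delta\omega'$ for another probability density $\omega'$.

**Splitting the noise.** Independently for $j\le J$ and $a\le N$, draw a flag $I_{ja}\sim\operatorname{Bernoulli}(1-\delta)$. Draw $W_{ja}$ from $\omega$ if the flag is one, and from $\omega'$ otherwise. The vectors $W_j$ are then independent $\mathcal N(0,\sigma^2I_N)$. Independently draw

$$
Y\sim\mathcal N\Big(0,\ I-\sigma^2\sum_jV_jV_j^\top\Big),
$$

whose covariance is positive semidefinite by (7). Then

$$
Z=Y+\sum_jV_jW_j\sim\kappa_0,\qquad F_a(Z)=(BY)_a+\sum_jW_{ja}.
$$

Let $\alpha_a=\prod_jI_{ja}$, so that $\mathbb P(\alpha_a=1)=(1-\delta)^J\ge1/2$. For $t\in[-1,1]^N$, reweight the joint law by

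$$
H_t=\prod_{a=1}^N\big(1+t_a\alpha_a\cos\lambda F_a\big)\ge0.
$$

**Preservation.** Let $\mathcal F_j$ be generated by $Y$, all the flags, and all $W_i$ with $i\ne j$. Given $\mathcal F_j$, the $a$th factor of $H_t$ depends only on $W_{ja}$, so the factors are conditionally independent. Each has conditional mean one, because $W_{ja}$ is uniform modulo $\ell$ when $\alpha_a=1$. Hence

$$
\mathbb E[H_t\mid\mathcal F_j]=1\qquad(j=1,\dots,J). \tag{8}
$$

By (7), $A_jZ$ is $\mathcal F_j$-measurable, so the reweighted law of $Z$ is state-preserving. Every monomial of degree less than $J$ in $(Y,W_1,\dots,W_J)$ is $\mathcal F_j$-measurable for some $j$. Its mean is therefore preserved as well.

**Response.** The same conditional independence gives

$$
\mathbb E\big[H_t|F_a|^p\big]=\mathbb E|F_a|^p+t_a\,\mathbb P(\alpha_a=1)\,\mathbb E\big[|T|^p\cos\lambda T\big],
$$

where $T$ has the law of $F_a$ given $\alpha_a=1$. By (7), $T$ is the independent sum of an $\mathcal N(0,1-\theta^2)$ variable and $J$ draws from $\omega$. Its characteristic function $e^{-(1-\theta^2)u^2/2}\hat\omega(u)^J$ is nonnegative and vanishes at $\lambda$. Moreover,

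$$
\mathbb ET^2\le1-\theta^2+\frac{J\sigma^2}{1-\delta}\le2.
$$

The $a$th variogram entry is thus an affine function of $t_a$ alone. By Lemma 7, its slope has magnitude at least $c_p(1+\lambda)^{-1-p}/2$. This proves part 2. □

**Sampling.** By (8), all variables except $W_1$ keep their original joint law, so draw them first. If $\alpha_a=0$, draw $W_{1a}$ as before. If $\alpha_a=1$, propose $W_{1a}\sim\omega$ and accept with probability $(1+t_a\cos\lambda F_a)/2$. The mean acceptance probability is exactly $1/2$.

### D.3 The matching upper bound

Take $d=m=1$, $F=(z_1+z_2)/\sqrt2$, $Y=z_3$ and $\tau=\sqrt2\,\theta$. Let $\tau_1=-\tau$ and $\tau_2=\tau$, and choose distinct $\tau_3,\dots,\tau_K\in(\tau,2\tau]$. Define

$$
x_1=-\tfrac12(F+\tau_1Y),\qquad x_h=\tfrac12(F+\tau_hY)\quad(h\ge2).
$$

Then $x_2-x_1=F$. This increment is $\theta$-hidden, because

$$
\operatorname{Var}(F\mid z_h)\ge\tfrac12\ge\theta^2,\qquad\operatorname{Var}(F\mid x_h)=\frac{\tau_h^2}{1+\tau_h^2}\ge\frac{2\theta^2}{1+2\theta^2}\ge\theta^2.
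$$

Padding with unused inputs and zero outputs gives the same example for any $d$ and $m$.

**Low frequencies are nearly fixed.** Let $\kappa$ be state-preserving. For real $u$ and complex $\zeta$, put

$$
\chi(u,\zeta)=\mathbb E_\kappa e^{i(uF+\zeta Y)}-e^{-(u^2+\zeta^2)/2}.
$$

Since $Y$ is still standard normal, $\chi$ is entire in $\zeta$ and $|\chi|\le2e^{|\zeta|^2/2}$. Preservation of $x_h$ gives $\chi(u,\tau_hu)=0$.

Set $\lambda=\sqrt K/(8\tau\sqrt e)$. For $0<|u|\le\lambda$, these $K$ zeros are distinct and lie in the disc $|\zeta|<\sqrt K$. Jensen's formula on that disc gives

$$
|\chi(u,0)|\le2e^{K/2}\Big(\frac{2\tau|u|}{\sqrt K}\Big)^K=2\cdot4^{-K}\Big(\frac{|u|}{\lambda}\Big)^K. \tag{9}
$$

**Little mass lies near the singularity.** The function

$$
b(x)=\int_{-1}^1(1-|u|)\,e^{-|u|}e^{iux}\,du
$$

is the convolution of $2/(1+x^2)$ with the Fejér probability density. Hence $b(x)\ge c/(1+x^2)$ for an absolute constant $c>0$. By (9),

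$$
\mathbb E_\kappa\frac{c}{1+\lambda^2F^2}\le\int_{-1}^1\big|\mathbb E_\kappa e^{iu\lambda F}\big|\,du\le\frac{\sqrt{2\pi}}{\lambda}+4^{1-K}. \tag{10}
$$

The same bound holds for $\kappa_0$.

**Splitting the variogram.** Fix a smooth even $\eta:\mathbb R\to[0,1]$ that equals one near zero and is supported in $[-1,1]$. By (6),

$$
|x|^p=c_p\int(1-\cos ux)\,\eta(u/\lambda)\,|u|^{-1-p}\,du+\lambda^{-p}\big(k(0)-k(\lambda x)\big),
$$

where

$$
k(x)=c_p\int\cos(ux)\,(1-\eta(u))\,|u|^{-1-p}\,du.
$$

The function $k$ is bounded, and two integrations by parts give $|k(x)|\le C_p/(1+x^2)$.

Now compare expectations at $x=F$ under $\kappa$ and $\kappa_0$. Since $K\ge3$ and $p<2$, estimate (9) bounds the difference from the first term by $C_p4^{-K}\lambda^{-p}$. The constant $k(0)$ cancels, and (10) bounds the remaining term. Altogether,

$$
\big|\mathbb E_\kappa|F|^p-\mathbb E_{\kappa_0}|F|^p\big|\le C_p\,\lambda^{-p}\big(\lambda^{-1}+4^{-K}\big).
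$$

Finally, $\lambda^{-1}=8\sqrt{2e}\,\theta/\sqrt K$, and $\theta\ge2^{-K}$ implies $4^{-K}\le\theta/\sqrt K$. This proves part 3. □
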